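# Faster and Near-Optimal Rates for Parallel Margin Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin maximizing boosting and column generation both solve a zero-sum game with $m$ rows and a huge set $H$ of columns, accessible only through a best response oracle. Known algorithms whose cost is polylogarithmic in $m$ and polynomial in $\log|H|$ and $1/\epsilon$ take about $1/\epsilon^2$ adaptive rounds to reach accuracy $\epsilon$. The excessive gap technique converges faster, but it requires expectations under Gibbs distributions on $H$, which best responses do not provide. We present an excessive gap method that smooths by resampling the rows instead. It reaches duality gap $\epsilon$ in $O\big((\log|H|)^{1/4}\epsilon^{-1}\log m\big)$ rounds of $O(\epsilon^{-5}\log|H|\log m)$ parallel calls. We also prove a matching lower bound. For budgets of this kind, the parallel complexity of the problem is therefore $\min\{(\log|H|)^{1/4}/\epsilon,\ 1/\epsilon^2\}$, up to logarithmic factors.

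## 1 Introduction

Many learning problems ask for a mixture of simple objects that does well on each of $m$ criteria. In boosting, the objects are base hypotheses and the criteria are the margins of the training examples [20]. In apprenticeship learning, they are policies and reward features [22]. The objects are too numerous to list, but the best one for a given weighting of the criteria can often be found.

Formally, let $H\subset[-1,1]^m$ be a finite set of columns, where $m\ge2$, and let $D\ge\max\{1,\log|H|\}$ be known. Write $\Delta$ for the probability simplex and $\phi(x)=\max_{h\in H}\langle x,h\rangle$. The value of the game and the duality gap are
$$
\mathrm{val}(H)=\min_{p\in\Delta}\phi(p)=\max_{f\in\mathrm{conv}H}\min_i f_i,
\qquad
\mathrm{gap}(p,f)=\phi(p)-\min_i f_i\ge0. \tag{1}
$$
A *best response oracle* is a fixed map that takes $p\in\Delta$ to a column $h(p)$ attaining $\phi(p)$. An algorithm works in *rounds*. In each round it submits up to $Q$ distributions at once, chosen using the answers from earlier rounds. Computation between rounds is not counted. We ask how many rounds are needed to reach gap $\epsilon$.

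| Method | Oracle | Rounds | Calls per round |
|---|---|---|---|
| Multiplicative weights and relatives [9, 20, 23] | best response | $O(\epsilon^{-2}\log m)$ | $1$ |
| Randomized smoothing [7, 8, 21] | linear optimization | $\tilde O(\mathrm{poly}(m)/\epsilon)$ | $\mathrm{poly}(m,1/\epsilon)$ |
| Highly parallel methods [2, 4] | linear optimization | $\tilde O(\mathrm{poly}(m)/\epsilon^{2/3})$ | $\mathrm{poly}(m,1/\epsilon)$ |
| Entropic smoothing [19] | Gibbs expectation | $O(\sqrt{D\log m}/\epsilon)$ | $O(1)$ |
| **Theorem 3** | best response | $O(D^{1/4}\epsilon^{-1}\log m)$ | $O(D\epsilon^{-5}\log m)$ |
| **Theorem 7** (lower bound) | linear optimization | $\tilde\Omega(\min\{D^{1/4}/\epsilon,\ \epsilon^{-2}\})$ | $\mathrm{poly}(D,1/\epsilon,\log m)$ |

*Table 1: Rounds needed to solve (1). A linear optimization oracle also accepts negative weights.*

Table 1 summarizes what is known. Multiplicative weights takes $O(\epsilon^{-2}\log m)$ rounds, and over a wide range of $\epsilon$ this many calls are necessary in total [15]. Any speedup must therefore come from parallel calls.

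The literature on parallel boosting is largely negative [5, 13, 16, 17]. If the oracle only guarantees advantage $\epsilon$, polynomially many parallel calls save at most logarithmic factors. These lower bounds use oracles that need not return the best column, so they leave the case of a best response open. Methods from parallel convex optimization do improve the dependence on $\epsilon$, but they pay a polynomial in $m$. The lower bounds in that literature [2, 6, 18] concern general Lipschitz functions and do not limit the number of linear pieces.

Our starting point is the work of Zhang, Saha and Vishwanathan [24] on max-margin Markov networks. They smooth a maximum over an exponentially large set, and use entropic projections and convex combinations to keep the smoothed primal objective below the dual objective. Their method requires Gibbs expectations, and they suggest that such an *exp-oracle* is more informative than a *max-oracle*.

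We show that a batch of max-oracle calls on bootstrap samples can take the place of the exp-oracle, and we determine the resulting rate. Three features of the result deserve mention. First, to our knowledge it is the first polynomial improvement on $1/\epsilon^2$ rounds with a budget polynomial in $D$, $1/\epsilon$ and $\log m$. Second, the algorithm submits only probability distributions, while the main lower bound also permits negative weights. Finally, the exponents of both $\epsilon$ and $D$ are optimal.

Section 2 develops the excessive gap scheme, and Section 3 implements it with best responses. Section 4 gives the lower bounds. Section 5 discusses related techniques and limitations. The longer proofs are in the appendix.

## 2 Excessive Gap Technique with Two Bregman Centers

We use the relative entropy $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$ and, for nonnegative vectors, the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$. The function $d(\cdot,q)^2$ is convex, and $d(p,q)^2\le\mathrm{KL}(p\|q)$ for $p,q\in\Delta$. Throughout, $L=1+2\log m$.

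Fix $\mu>0$, an integer $K\ge1$, $\ell=1/K$ and $\beta\in(0,\ell]$. Round $t$ has a step size $a_t\in(0,\beta]$. The rounds are grouped into $K$ consecutive *epochs*, and the steps in each epoch sum to $\ell$. We keep a fast center $c_t$ and a slow center $q_k$, both initially uniform.

Suppose round $t$ lies in epoch $k$ and has produced a set of columns $H_t\subseteq H$. Let $(p_t,f_t)$ be a saddle point of
$$
\min_{p\in\Delta}\ \max_{f\in\mathrm{conv}H_t}\ \langle p,f\rangle+\frac\mu\beta\mathrm{KL}(p\|c_t)+\frac\mu\ell\mathrm{KL}(p\|q_k). \tag{2}
$$
The centers are updated by convex combinations:
$$
c_{t+1}=\Big(1-\frac{a_t}\beta\Big)c_t+\frac{a_t}\beta p_t,
\qquad
q_{k+1}=\frac1\ell\sum_{t\in\text{epoch }k}a_tp_t. \tag{3}
$$
All these distributions have positive entries. The output is $\bar p=\sum_ta_tp_t$ and $\bar f=\sum_ta_tf_t$.

Put $\nu_1=0$ and $\nu_k=q_k$ for $k\ge2$. For $t$ in epoch $k$, we measure movement by
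$$
u_t=d(p_t,c_t),\qquad g_t=d(p_t,\nu_k),\qquad
E=\sum_ta_t\Big(\frac{u_t^2}\beta+\frac{g_t^2}\ell\Big).
$$

**Lemma 1.** *For any choice of the sets $H_t$ and steps $a_t$,*
$$
\sum_ta_t\langle p_t,f_t\rangle+\mu E\le\min_i\bar f_i+\mu L .
$$

*Proof.* See Appendix A.

Our goal is to establish, for some smoothing $\Psi\ge\phi$, the excessive gap condition
$$
\boxed{\ \Psi(\bar p)-\epsilon+\tfrac12\mu E\ \le\ \min_i\bar f_i\ } \tag{4}
$$
As in [19, 24], a smoothed and shifted primal value lies below the dual value. Here it does so by an amount proportional to the movement. Since the duality gap is nonnegative, (4) has two consequences:
$$
\mathrm{gap}(\bar p,\bar f)\le\epsilon,\qquad E\le2\epsilon/\mu. \tag{5}
$$
The first gives the accuracy, and the second will bound the number of rounds. It remains to choose $\Psi$, and to obtain a suitable $H_t$ before $p_t$ is known.

## 3 Solving Games with a Best Response Oracle

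### 3.1 Smoothing by Resampling

Fix $n>0$ and let $\kappa=D/n$. For a vector $\nu\ge0$, let $N\sim\mathrm{Poi}(n\nu)$ have independent Poisson coordinates with means $n\nu_i$. Define
$$
Z_\nu=\ell\,(N/n-\nu),\qquad \Psi_\nu(x)=\mathbb E\,\phi(x+Z_\nu).
$$
Then $\Psi_0=\phi$, and $\Psi_\nu\ge\phi$ by Jensen's inequality. The noise will have to follow the iterates, so we need to know the cost of changing $\nu$.

**Lemma 2.** *Let $\nu,\nu'\ge0$ and $\zeta\in[0,1]$ satisfy $\nu\ge(1-\zeta)\nu'$. Then for every $x\in\mathbb R^m$,*
$$
\Psi_{\nu'}(x)-\Psi_\nu(x)\le\ell\big(4\sqrt\kappa\,d(\nu,\nu')+\zeta\kappa\big).
$$

*Proof.* See Appendix A.

Let $X_t=\sum_{s<t}a_sp_s$. In epoch $k$ we query the oracle at points $X_t+ac_t+Z_{\nu_k}$, normalized to sum to one. This replaces the weights of the previous epoch by a bootstrap sample of them, and uses $c_t$ as a forecast of $p_t$. The queries are positive because $X_t\ge\ell\nu_k$.

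Each center has its own purpose. The fast center keeps $p_t$ near the forecast. The slow center keeps most of the mass of $p_t$ on rows that receive noise, and limits how quickly the noise changes.

### 3.2 Rates of Convergence

Let $\epsilon,\delta\in(0,1)$. A parameter $\omega\in[1,D]$ trades calls against rounds, and Table 1 uses $\omega=1$. If $(D/\omega)^{1/4}>1/\epsilon$, we run multiplicative weights, which reaches gap $\epsilon$ in $O(\epsilon^{-2}\log m)$ rounds [9]. Otherwise we set
$$
r=1+\big\lfloor(D/\omega)^{1/4}\big\rfloor,\quad
K=\Big\lceil\frac{96L}{r\epsilon}\Big\rceil,\quad
\beta=\frac\ell{r^2},\quad
\mu=\frac{32\ell}r,\quad
n=\frac{51rD}\epsilon,\quad
\sigma=\frac\ell4\sqrt{\frac\omega n}.
$$
Since $2\le r\le2/\epsilon$, these parameters satisfy
$$
Kr\le\frac{192L}\epsilon,\qquad
\frac\epsilon{6L}\le\mu\le\frac\epsilon{3L},\qquad
\beta\le\frac\ell4,\qquad
\sqrt{\beta\ell}=\frac\mu{32}. \tag{6}
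$$
Step sizes come from the grid $A=\{\beta/J,2\beta/J,\dots,\beta\}$, where $J=\lceil2\beta/\sigma\rceil$. The batch size $B$ is defined by
$$
\alpha=e^{-\omega}\Big(\frac\epsilon{18}\Big)^2,\qquad
M=\Big\lceil\frac{162(D+2)}{\epsilon^2}\Big\rceil,\qquad
B=\Big\lceil\frac1\alpha\Big(M\log m+\log\frac{J^2}{\beta\delta}\Big)\Big\rceil .
$$

**Algorithm 1: Excessive gap reduction by resampling**

For $k=1,\dots,K$, repeat the following round until the steps of epoch $k$ sum to $\ell$, and then form $q_{k+1}$ by (3).

1. For each $a\in A$, draw $B$ independent copies of $X_t+ac_t+Z_{\nu_k}$. Submit all $JB$ queries in parallel, and let $H_t$ be the set of answers.
2. Compute $(p_t,f_t)$ from (2).
3. Let $a_t$ be the largest $a\in A$ that satisfies $au_t\le\sigma$ and does not exceed the remaining length of the epoch.
4. Set $X_{t+1}=X_t+a_tp_t$ and form $c_{t+1}$ by (3).

Return $(\bar p,\bar f)$.

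The remaining length of an epoch is always a multiple of $\beta/J$. Also $u_t\le\sqrt2$ and $\beta/J\le\sigma/2$. Hence step 3 is well defined, and the algorithm always stops within $J/\beta$ rounds.

**Theorem 3 (Rate of convergence for the duality gap).** *With probability at least $1-\delta$, the method returns a pair with duality gap at most $\epsilon$ after*
$$
O\Big(\min\Big\{\frac{(D/\omega)^{1/4}}\epsilon,\ \frac1{\epsilon^2}\Big\}\log m\Big)
$$
*rounds. Each round makes $O\big(e^\omega D\epsilon^{-5}\log(m/\delta)\big)$ best response calls.*

*Proof.* We only need to treat Algorithm 1. By Theorem 4 below, (4) holds with probability at least $1-\delta$. Then (5) and (6) give the accuracy and $E\le12L$.

At most $1/\beta=Kr^2\le192rL/\epsilon$ rounds have $a_t=\beta$, and $K$ rounds end an epoch. In every other round $(a_t+\beta/J)u_t>\sigma$, so $a_tu_t>\sigma/2$. By Cauchy–Schwarz and $\sum_ta_t=1$, we have $\sum_ta_tu_t\le\sqrt{\beta E}$. Using $\beta/\ell^2=K/r^2$ and $n/\omega\le51r^5/\epsilon$, the number of these other rounds is at most
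$$
\frac{2\sqrt{\beta E}}\sigma\le8\sqrt{\frac{51Kr^3E}\epsilon}=O\Big(\frac{rL}\epsilon\Big).
$$
Finally, $J=O(\sqrt{r/\epsilon})=O(1/\epsilon)$ and $B=O(e^\omega D\epsilon^{-4}\log(m/\delta))$. ∎

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 1 satisfies (4) with $\Psi=\Psi_{\nu_K}$.*

*Proof.* See Appendix B.

### 3.3 Connection to Boosting

Given examples $(x_i,y_i)$, a base hypothesis $h$ defines the column $(y_ih(x_i))_{i\le m}$. A best response minimizes the weighted training error, and $\min_if_i$ is the margin of a voting classifier. By the Sauer–Shelah lemma, a binary class of VC dimension $V\ge1$ has $D=O(V\log m)$.

**Corollary 5.** *Suppose the base learner minimizes weighted error over a class of VC dimension $V$. With probability $1-\delta$, a voting classifier whose margin is within $\epsilon$ of the maximum can be found in $O\big((V\log m)^{1/4}\epsilon^{-1}\log m\big)$ rounds of $\mathrm{poly}(V,1/\epsilon,\log(m/\delta))$ calls.*

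No example is relabeled, and the maximum margin need not be known.

## 4 Lower Bounds by Hiding Rows

Call a randomized algorithm *$\epsilon$-accurate* if it performs one of the following tasks with probability at least $2/3$ on every game of the given size:

- estimating the value within $\epsilon$;
- outputting a mixture $f$ of returned columns with $\min_if_i\ge\mathrm{val}(H)-\epsilon$.

Both lower bounds construct a random list of columns $H^-$, and obtain $H^+$ by appending the zero column. The oracle returns the first maximizer in the list. Clearly $\mathrm{val}(H^+)\ge0$. We show that with probability at least $0.9$,
$$
\mathrm{val}(H^-)\le-3\epsilon,\ \text{ and the algorithm receives the same answers on }H^-\text{ and }H^+. \tag{7}
$$
This rules out both tasks. One estimate cannot be within $\epsilon$ of both values, and all returned columns belong to $H^-$. Auxiliary symbols in this section and in Appendix C are defined afresh.

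### 4.1 Dependence on the Accuracy

**Proposition 6.** *Let $\epsilon\le1/4$. On games with $O(\epsilon^{-2}\log(1/\epsilon))$ rows and $O(1/\epsilon)$ columns, every $\epsilon$-accurate algorithm making $Q$ best response calls per round needs $\Omega\big(1/(\epsilon\log(Q/\epsilon))\big)$ rounds.*

*Proof.* Let $K=\lfloor1/(4\epsilon)\rfloor$, $\theta=\epsilon/K$, $\theta_k=(K+1-k)\theta$ and $m=\lceil(e/\theta)\log(100K)\rceil$. Draw independent sets $G_1,\dots,G_K$, each containing every row independently with probability $\theta/e$. The columns of $H^-$ are $h_k=\theta_k\mathbf 1-\mathbf 1_{G_k}$.

With probability at least $0.99$, all the sets are nonempty. Putting mass $1/K$ on one row from each then shows that $\mathrm{val}(H^-)\le\epsilon-1/K\le-3\epsilon$.

Let $\lambda=\lceil\log(100QK)\rceil$. Consider an auxiliary run that answers round $t\le K/\lambda$ using only $h_1,\dots,h_{t\lambda}$. A query $p$ in round $t$ is independent of the sets $G_j$ with $(t-1)\lambda<j\le t\lambda$. By Markov's inequality and independence, one of these sets has $p(G_j)\le\theta$, except with probability $e^{-\lambda}$. In that case $\langle p,h_j\rangle\ge\theta_{j+1}$, and no later column, including the zero column, does better. A union bound shows that with probability at least $0.99$, both real runs coincide with the auxiliary run. This proves (7) for $\lfloor K/\lambda\rfloor$ rounds. ∎

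### 4.2 Dependence on the Number of Columns

To gain the factor $D^{1/4}$, we place a separate hard game on each hidden set of rows. It takes $R\approx\sqrt D$ rounds to explore and has value about $-1/\sqrt R$. Because the sets are hidden, these games must be explored one after another. About $1/(\epsilon\sqrt R)$ of them can be combined while keeping the value below $-3\epsilon$, which forces about $\sqrt R/\epsilon$ rounds.

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/64$, $Q\ge1$ and $D\ge C\log(Q/\epsilon)$. There is an $m\le(QD/\epsilon)^C$ such that, on games with $m$ rows and at most $e^D$ columns, every $\epsilon$-accurate algorithm making $Q$ calls per round needs at least*
$$
c\,\min\Big\{\frac1\epsilon\Big(\frac D{\log(Q/\epsilon)}\Big)^{1/4},\ \frac1{\epsilon^2}\Big\}
$$
*rounds. This holds even if the oracle accepts arbitrary vectors in $\mathbb R^m$.*

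*Proof.* See Appendix C.

When $Q$ is at least a sufficiently large fixed power of $D/\epsilon$, Theorem 3 applies to these games with $\omega=\frac12\log Q$. The upper and lower bounds then differ by a single factor $O(\log m)$.

## 5 Discussion

We have determined, up to logarithmic factors, how many rounds of best responses are needed to solve a zero-sum game with a budget polynomial in $D$, $1/\epsilon$ and $\log m$. Parallel calls give a polynomial speedup exactly when $D$ is polynomially smaller than $\epsilon^{-4}$. This also refines the comparison of oracles in [24]. Sequential max-oracle calls cannot attain the $1/\epsilon$ rate of entropic smoothing on games, but batches of them can, and they can do no better.

Several ingredients have precedents.

- Step (2) resembles entropy regularized LPBoost [23].
- Using several proximal centers on different time scales to control movement is due to Karmarkar, O'Carroll and Sidford [14]. They assume matrix-vector access to the whole game.
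- Querying a perturbed forecast follows work on the perturbed leader [12, 21].
- Reusing one batch of samples at nearby points appears in parallel convex optimization [2, 4] and, with bootstrap samples, in parallel boosting [5, 17].
- Shortening a step when the iterate moves too far is analogous to the damping in [3].

The additional ingredient here is noise that follows the row weights, with its changes paid for by the excessive gap. This removes the polynomial dependence on $m$.

Our lower bounds reveal columns in layers, as in [13, 18], and use additional columns to conceal later layers, as in [2, 13]. The gain comes from composing such games on hidden rows.

Three limitations remain. Theorem 7 uses more rows than calls per round. If $Q$ may be an arbitrary polynomial in $m$, Proposition 6 still fixes the exponent of $\epsilon$, but we do not determine the exponent of $D$. The hard games have real entries, so we do not claim that Corollary 5 is tight for binary hypotheses. Lastly, we have not optimized the number of calls per round, and it would be useful to bring the total close to the sequential bound.

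## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By the optimality of $p_t$ in (2), the quantity
$$
f_{t,i}+\frac\mu\beta\log\frac{p_{t,i}}{c_{t,i}}+\frac\mu\ell\log\frac{p_{t,i}}{q_{k,i}}
$$
does not depend on $i$. It therefore equals its average under $p_t$, which is
$$
\langle p_t,f_t\rangle+\frac\mu\beta\mathrm{KL}(p_t\|c_t)+\frac\mu\ell\mathrm{KL}(p_t\|q_k).
$$
Multiply both expressions by $a_t$ and sum over $t$. By (3) and the concavity of the logarithm,
$$
\frac{a_t}\beta\log\frac{p_{t,i}}{c_{t,i}}\le\log\frac{c_{t+1,i}}{c_{t,i}},
\qquad
\sum_{t\in\text{epoch }k}\frac{a_t}\ell\log\frac{p_{t,i}}{q_{k,i}}\le\log\frac{q_{k+1,i}}{q_{k,i}}.
$$
Each right side telescopes to at most $\log m$, so the first sum is at most $\bar f_i+2\mu\log m$.

In the second sum, $\mathrm{KL}(p_t\|c_t)\ge u_t^2$, and $\mathrm{KL}(p_t\|q_k)\ge g_t^2$ for $k\ge2$. In the first epoch $g_t=1$, and these terms contribute exactly $1$ to $E$. Hence the second sum is at least $\sum_ta_t\langle p_t,f_t\rangle+\mu(E-1)$. ∎

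*Proof of Lemma 2.* Let $\nu''$ be the coordinatewise minimum of $\nu$ and $\nu'$. Then $Z_\nu$ is distributed as $Z_{\nu''}$ plus an independent centered vector, so $\Psi_\nu\ge\Psi_{\nu''}$.

Put $b_i=1-\nu''_i/\nu'_i\in[0,\zeta]$, with $b_i=0$ if $\nu'_i=0$. Draw $N\sim\mathrm{Poi}(n\nu')$ and delete each count in coordinate $i$ independently with probability $b_i$. The result has law $\mathrm{Poi}(n\nu'')$. Under this coupling, $\mathbb E[Z_{\nu''}\mid N]=Z_{\nu'}-b\odot Z_{\nu'}$, where $\odot$ is the coordinatewise product. Jensen's inequality and the subadditivity of $\phi$ give
$$
\Psi_{\nu''}(x)\ge\Psi_{\nu'}(x)-\mathbb E\,\phi(b\odot Z_{\nu'})
=\Psi_{\nu'}(x)-\frac\ell n\,\mathbb E\max_{h\in H}Y_h,
$$
where $Y_h=\sum_ib_ih_i(N_i-n\nu'_i)$. Let
$$
v=n\sum_ib_i^2\nu'_i=n\sum_{i:\,\nu'_i>\nu_i}\frac{(\nu'_i-\nu_i)^2}{\nu'_i}\le4n\,d(\nu,\nu')^2 .
$$
If $v=0$, every $Y_h$ vanishes. Otherwise define $s$ by $1/s=\zeta+\sqrt{v/D}$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the Poisson moment generating function gives $\log\mathbb Ee^{sY_h}\le s^2v$. Consequently
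$$
\mathbb E\max_hY_h\le\frac Ds+sv\le\zeta D+2\sqrt{Dv}\le\zeta D+4\sqrt{Dn}\,d(\nu,\nu').
$$
Multiplying by $\ell/n$ completes the proof. ∎

## Appendix B: Proof of Theorem 4

We first bound the growth of the smoothed objective in one round.

**Lemma 8.** *With probability at least $1-\delta$, every round $t$ of every epoch $k$ satisfies*
$$
\Psi_{\nu_k}(X_{t+1})-\Psi_{\nu_k}(X_t)\le a_t\Big[\langle p_t,f_t\rangle+\frac\epsilon3+8u_t(u_t+g_t)+32\sqrt\kappa\,u_t+8\kappa\Big].
$$

*Proof.* **The sampling event.** Let $\mathcal P$ be the set of empirical distributions of $M$ rows, so $|\mathcal P|\le m^M$. Every $p\in\Delta$ has some $p'\in\mathcal P$ with
$$
\max_{h\in H}|\langle p-p',h\rangle|\le\epsilon/9. \tag{8}
$$
Indeed, by Hoeffding's inequality [10], the empirical distribution of $M$ draws from $p$ violates (8) with probability at most $2e^De^{-M\epsilon^2/162}<1$.

Write $\phi_t(p)=\max_{h\in H_t}\langle p,h\rangle$, and condition on the history before round $t$. For $a\in A$, the $B$ answers are independent draws from the law $P_a$ of $h(X_t+ac_t+Z_{\nu_k})$. Fix $p'\in\mathcal P$, and let $\tau$ be the largest number with $P_a\{\langle p',h\rangle\ge\tau\}\ge\alpha$. Except with probability $e^{-\alpha B}$, some answer has $\langle p',h\rangle\ge\tau$, and then
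$$
P_a\{h:\langle p',h\rangle>\phi_t(p')\}\le\alpha. \tag{9}
$$
There are at most $J/\beta$ rounds, $J$ values of $a$ and $m^M$ choices of $p'$. By the choice of $B$, (9) holds for all of them with probability at least $1-\delta$. Fix a run in which this happens. The expectations below are over fresh Poisson vectors only.

**Splitting the rows.** Fix a round and drop the subscripts $t$ and $k$. Let $S=\{i:\max(p_i,c_i)\le4\nu_i\}$, and define
$$
\nu'=\nu+\frac a\ell(p-c)\odot\mathbf 1_S,\qquad
\xi=a(p-c)\odot\mathbf 1_{S^c}.
$$
On $S$ we have $\nu_i>0$ and $|\nu'_i-\nu_i|\le(4a/\ell)\nu_i\le\nu_i$, so $\nu'\ge0$. We also have $|p_i-c_i|\le4\sqrt{\nu_i}\,|\sqrt{p_i}-\sqrt{c_i}|$ on $S$. Therefore
$$
d(\nu,\nu')^2\le\sum_{i\in S}\frac{(\nu'_i-\nu_i)^2}{\nu_i}\le\frac{16a^2u^2}{\ell^2}\le\frac\omega n, \tag{10}
$$
where the last inequality is the step size rule $au\le\sigma$.

For $i\notin S$, let $y_i=\max(\sqrt{p_i},\sqrt{c_i})>2\sqrt{\nu_i}$. Then
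$$
y_i\le2(y_i-\sqrt{\nu_i})\le2|\sqrt{p_i}-\sqrt{\nu_i}|+2|\sqrt{p_i}-\sqrt{c_i}|.
$$
Since $|p_i-c_i|\le2y_i|\sqrt{p_i}-\sqrt{c_i}|$, Cauchy–Schwarz gives
$$
\|\xi\|_1\le4au(u+g). \tag{11}
$$

**Changing the measure.** Put $x(N)=X+ac+\ell(N/n-\nu)$. Under $N\sim\mathrm{Poi}(n\nu)$, the column $h(x(N))$ has law $P_a$. Let $\mathbb E'$ denote expectation under $N\sim\mathrm{Poi}(n\nu')$. The likelihood ratio of the second law to the first has second moment
$$
\exp\Big(n\sum_{i\in S}\frac{(\nu'_i-\nu_i)^2}{\nu_i}\Big)\le e^\omega .
$$
Choose $p'$ as in (8). By Cauchy–Schwarz, the event in (9) has probability at most $\sqrt{e^\omega\alpha}=\epsilon/18$ under the second law. All payoffs lie in $[-1,1]$, so two applications of (8) yield
$$
\mathbb E'\langle p,h(x(N))\rangle\le\phi_t(p)+\frac\epsilon3=\langle p,f\rangle+\frac\epsilon3. \tag{12}
$$
The equality holds because $(p,f)$ is a saddle point of (2).

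**Combining the bounds.** Write $x(N)=X+ap-\xi+Z'$, where $Z'=\ell(N/n-\nu')$ is distributed as $Z_{\nu'}$ under $\mathbb E'$. The oracle is exact and $\phi$ is $1$-Lipschitz in the $L_1$ norm. Hence
$$
\begin{aligned}
\phi(X+ap+Z')&\le\langle x(N),h(x(N))\rangle+\|\xi\|_1\\
&\le\phi(X+Z')+a\langle p,h(x(N))\rangle+2\|\xi\|_1 .
\end{aligned}
$$
Taking expectations and using (11) and (12), we obtain
$$
\Psi_{\nu'}(X+ap)-\Psi_{\nu'}(X)\le a\big[\langle p,f\rangle+\epsilon/3+8u(u+g)\big].
$$
Finally, Lemma 2 applies in both directions with $\zeta=4a/\ell$. Together with (10), it gives $|\Psi_{\nu'}-\Psi_\nu|\le16\sqrt\kappa\,au+4a\kappa$ everywhere. Using this at $X$ and at $X+ap$ proves the lemma. ∎

*Proof of Theorem 4.* By convexity,
$$
d(\nu_{k+1},\nu_k)^2\le\sum_{t\in\text{epoch }k}a_tg_t^2/\ell .
$$
Lemma 2 with $\zeta=1$ and Cauchy–Schwarz show that all changes of smoothing between epochs together cost at most
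$$
4\ell\sqrt{\kappa KE}+\kappa=4\sqrt{\kappa\ell E}+\kappa .
$$
Next, the definition of $E$ and $\beta\le\ell/4$ give
$$
\sum_ta_tu_t^2\le\tfrac12\sqrt{\beta\ell}\,E,\qquad
\sum_ta_tu_tg_t\le\tfrac12\sqrt{\beta\ell}\,E,\qquad
\sum_ta_tu_t\le\tfrac12\sqrt{\ell E}.
$$
Start from $\Psi_{\nu_1}(0)=0$, sum Lemma 8 over all rounds, and add the changes of smoothing. This yields
$$
\Psi_{\nu_K}(\bar p)\le\sum_ta_t\langle p_t,f_t\rangle+\frac\epsilon3+9\kappa+8\sqrt{\beta\ell}\,E+20\sqrt{\kappa\ell E}.
$$
By (6), $8\sqrt{\beta\ell}=\mu/4$. Moreover,
$$
20\sqrt{\kappa\ell E}\le\frac{\mu E}4+\frac{400\kappa\ell}\mu,
\qquad
9\kappa+\frac{400\kappa\ell}\mu\le17\kappa r=\frac\epsilon3 .
$$
Lemma 1 now gives
$$
\Psi_{\nu_K}(\bar p)+\frac{\mu E}2\le\min_i\bar f_i+\mu L+\frac{2\epsilon}3 .
$$
Since $\mu L\le\epsilon/3$, this is (4). ∎

## Appendix C: Proof of Theorem 7

Let $G$ be a finite set. For $z\in\{\pm1\}^G$, let $P_z$ be the law obtained by flipping each coordinate of $z$ independently with probability $1/4$. A *cloud of size $s$ on $G$* is generated by drawing a uniform center $z$ and then $s$ independent vectors from $P_z$.

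Put $\delta=\epsilon^4/(100Q)$, $\Lambda=\log(1/\delta)$ and $\gamma=\sqrt{30\Lambda}$. The next lemma says that a sufficiently larger cloud beats a smaller one in any fixed direction.

**Lemma 9.** *For every $w\in\mathbb R^G$ and $x\ge0$ there is a $\tau\ge0$ such that each of the following holds with probability at least $1-2\delta$.*

*(a) A cloud of size at least $\frac12e^{(x+4\gamma)^2}$ contains a vector $y$ with $\langle w,y\rangle\ge\tau$.*

*(b) A cloud of size at most $e^{x^2}$ contains no vector $y$ with $\langle w,y\rangle>\tau$.*

*Proof.* Let $z^i$ denote $z$ with coordinate $i$ flipped. We use the following consequence of [1, Theorem 6.7]. If $\sum_i(F(z)-F(z^i))^2\le v$ for all $z$, then for uniform $z$ each of the events $F>\mathbb EF+\gamma$ and $F<\mathbb EF-\gamma$ has probability at most $e^{-\gamma^2/(2v)}$.

For nonempty $S\subseteq\{\pm1\}^G$, let $F_S(z)=\sqrt{-\log P_z(S)}$ and $\pi_i=P_z(y_i=z_i\mid S)$. As in [11], superadditivity of relative entropy and Pinsker's inequality give
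$$
2\sum_i(\pi_i-3/4)^2\le\mathrm{KL}\big(P_z(\cdot\mid S)\,\|\,P_z\big)=F_S(z)^2 .
$$
A direct computation gives
$$
\frac{P_{z^i}(S)}{P_z(S)}=\frac{\pi_i}3+3(1-\pi_i)=1-\frac83\Big(\pi_i-\frac34\Big)\ge\frac13 .
$$
Since $|\log b|\le2|b-1|$ for $b\ge1/3$, it follows that
$$
\sum_i\big(F_S(z)^2-F_S(z^i)^2\big)^2\le\frac{128}9F_S(z)^2 .
$$
If $S$ is the whole cube, then $F_S\equiv0$. Otherwise $F_S(z)>0$, and dividing by $F_S(z)^2$ shows that $\sum_i(F_S(z)-F_S(z^i))^2\le15$. Thus each deviation of $F_S$ by more than $\gamma$ from its mean has probability at most $\delta$.

Among the values that $\langle w,\cdot\rangle$ takes on the cube, let $\tau$ be the largest for which $S=\{\langle w,y\rangle\ge\tau\}$ has $\mathbb EF_S\le x+2\gamma$. The smallest value qualifies, so $\tau$ exists.

With probability at least $1-\delta$, we have $P_z(S)\ge e^{-(x+3\gamma)^2}$. The cloud in (a) then misses $S$ with probability at most $\exp(-e^{7\gamma^2}/2)\le\delta$.

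The set $S'=\{\langle w,y\rangle>\tau\}$ is either empty or has $\mathbb EF_{S'}>x+2\gamma$. So with probability at least $1-\delta$, we have $P_z(S')\le e^{-(x+\gamma)^2}$. The cloud in (b) then meets $S'$ with probability at most $e^{-\gamma^2}\le\delta$.

Finally, a cloud of size one is a uniform vector, which satisfies $\langle w,y\rangle\ge0$ with probability at least $1/2>2\delta$. Hence (b) forces $\tau\ge0$. ∎

**The construction.** Let $R$ be the largest odd integer not exceeding $\min\{\sqrt{D/(960\Lambda)},\,(64\epsilon)^{-2}\}$. It exists when $C$ is large enough. Set
$$
K=\Big\lfloor\frac1{64\epsilon\sqrt R}\Big\rfloor,\qquad
\theta=\frac\epsilon K,\qquad
\theta_k=(K+1-k)\theta,\qquad
\rho=\frac{\delta\theta^2}{K(D+\Lambda)}.
$$
Let $m$ be the least power of two with $m\ge512R(D+\Lambda)/\rho$. Then $m\le(QD/\epsilon)^{O(1)}$. We prove (7) for $KR\ge\sqrt R/(128\epsilon)$ rounds, which implies the theorem.

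Assign each row independently to one of the disjoint groups $G_1,\dots,G_K$, each with probability $\rho$, or else to no group. For $k\le K$ and $j\le R$, independently draw a cloud $Y_{k,j}$ on $G_k$ of size $\lfloor\exp(16\gamma^2(R+1-j)^2)\rfloor$. Extend its members by zero outside $G_k$.

Let $W$ consist of the rows of an $m\times m$ Hadamard matrix and their negatives. By Parseval's identity,
$$
\phi_W(w):=\max_{b\in W}\langle w,b\rangle\ge\|w\|_2 .
$$
*Block* $(k,j)$ consists of the columns
$$
\tfrac12y+\theta_kb,\qquad y\in Y_{k,j},\ b\in W.
$$
The list $H^-$ contains these blocks in lexicographic order. All entries lie in $[-1,1]$ because $\theta_k\le\epsilon$. Each cloud has size at most $e^{480\Lambda R^2}\le e^{D/2}$. So for large enough $C$, the list $H^+$ has length at most $1+2mKRe^{D/2}\le e^D$.

**The value of $H^-$.** Let $G_k^-$ be the set of rows in $G_k$ where the $R$ centers of the clouds on $G_k$ have negative sum. Since $R$ is odd, its size is binomial with mean $m\rho/2$. By Chernoff's bound, all these sets have size at least $m\rho/4$, except with probability $Ke^{-m\rho/16}\le K\delta$. Condition on sets $G_k^-$ of such sizes.

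A sum of $R$ uniform signs has expected absolute value at least $\sqrt{R/3}$, by Hölder's inequality and its fourth moment. By symmetry, each center therefore has mean at most $-1/\sqrt{3R}$ on every row of $G_k^-$. The coordinates on $G_k^-$ of a fixed member of $Y_{k,j}$ are thus independent, with mean at most $-1/(4\sqrt R)$. By Hoeffding's inequality, their average exceeds $-1/(8\sqrt R)$ with probability at most
$$
e^{-m\rho/(512R)}\le\delta e^{-D}.
$$
Take a union bound over all cloud members, and let $p$ be the average over $k$ of the uniform distributions on $G_k^-$. With probability at least $1-(K+1)\delta\ge0.98$, every $h\in H^-$ satisfies
$$
\langle p,h\rangle\le-\frac1{16K\sqrt R}+\epsilon\le-3\epsilon .
$$

**The answers of the oracle.** Consider an auxiliary run that answers round $t$ with the first maximizer among the first $t$ blocks. Let $(k,j)$ be the $t$-th block. Condition on the algorithm's randomness, on $G_1,\dots,G_k$, and on all earlier clouds. This fixes every query $w$ of round $t$. Write $\phi_{k,j}=\max_{y\in Y_{k,j}}\langle w,y\rangle$.

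First apply Lemma 9 to the restriction of $w$ to $G_k$, with $x=4\gamma(R-j)$. Except with probability $2R\delta$,
$$
\phi_{k,j}\ge0\qquad\text{and}\qquad\phi_{k,j}\ge\phi_{k,j'}\ \text{ for all }j'>j. \tag{13}
$$

Next, each row outside $G_1,\dots,G_k$ belongs to a later group with conditional probability $(K-k)\rho/(1-k\rho)\le K\rho$. By Markov's inequality, except with probability $\delta$, the restriction of $w$ to the later groups has squared norm at most
$$
\frac{K\rho}\delta\|w\|_2^2=\frac{\theta^2\|w\|_2^2}{D+\Lambda}.
$$
Given the groups, each member of a later cloud is a uniform sign vector on its group. Hoeffding's inequality and a union bound over at most $e^D$ members show that, except with a further probability $\delta$,
$$
\phi_{k',j'}\le\sqrt2\,\theta\|w\|_2\le2\theta\,\phi_W(w)\qquad\text{for all }k'>k\text{ and all }j'. \tag{14}
$$

The best payoff in block $(k,j)$ is $\frac12\phi_{k,j}+\theta_k\phi_W(w)$. By (13), it is at least $\theta_k\phi_W(w)\ge0$, and at least the best payoff of every later block on $G_k$. By (14), a block on a later group $G_{k'}$ has best payoff at most
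$$
(\theta+\theta_{k'})\phi_W(w)\le\theta_k\phi_W(w).
$$
Thus no later column, including the zero column, beats block $(k,j)$. The auxiliary answer is therefore the true answer for both $H^-$ and $H^+$.

There are at most $QKR$ queries, and both $R$ and $KR$ are at most $\epsilon^{-2}$. So (13) or (14) fails for some query with probability at most $4R\delta\cdot QKR\le0.04$. Outside this event, induction on the rounds shows that both real runs coincide with the auxiliary run. Together with the bound on the value, this proves (7). ∎
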